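# On the Computational Cost of Shape Priors in Faint Edge Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shape prior shrinks the set of candidate curves, and so lowers the contrast at which an edge can be told from noise. We ask whether an efficient algorithm can realize this gain. We consider monotone curves of length $L$ in Gaussian noise, whose contrast is confined to a band around the curve. Suppose that the band has fixed width and that the curve obeys a linear shape model with $L^\varepsilon$ modes. Exhaustive search then detects it at contrast about $L^{-(1-\varepsilon)/2}$. Assuming the partite hypergraphic planted clique conjecture, we construct such a model for which every polynomial-time test fails at contrast $L^{-\varepsilon}$. The same holds for the set of all curves whose chain code compresses to $L^\varepsilon$ rules. For curves with $\alpha$ bounded derivatives, the conjecture implies that the polynomial-time threshold of the hardest such models has exponent $(1-1/\alpha)/2$, which a test that ignores the prior attains. With no conjecture, we prove the same barrier, up to logarithmic factors, for polynomials of degree up to $d/(16\ln L)$ on a random model with $d$ modes.

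## 1 Introduction

Membranes in electron micrographs and axons in fluorescence images are often too faint to be seen in any small window. They emerge only when intensities are averaged along the right curve. Since that curve is unknown, a detector has to search for it.

Ofir, Galun, Alpert, Brandt, Nadler and Basri [1] built a theory on this view. For $K$ candidate curves of length $L$, filters of width $w$, noise level $\sigma$ and false alarm rate $\delta$, they derived the threshold

$$T=\sigma\sqrt{\frac{2\ln (K/\delta)}{wL}}. \tag{1}$$

For all monotone curves, $K$ is exponential in $L$ and $T$ stays bounded away from zero. For a subexponential set, $T$ tends to zero. They gave fast search algorithms for two particular sets, and proposed shape priors as the next step.

By (1), the potential gain from a prior is large. A model with $d$ parameters has $\ln K=O(d\ln L)$, so for small $d$ its curves are almost as visible as a straight line. However, the search in (1) then visits $L^{O(d)}$ curves. This raises the question we study: *how much of the sensitivity promised by a shape prior is available in polynomial time?*

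Our answer is that, for the hardest priors, essentially none of it is. The result assumes the partite hypergraphic planted clique conjecture, and concerns monotone curves whose contrast is confined to a band. Polynomial-time tests can exploit the smoothness of a curve. But there are linear shape models with only $L^\varepsilon$ modes for which they gain no further power of $L$. The difficulty also appears in a canonical family that involves no choice of model, the curves with a compressible chain code. For this family (1) is close to $L^{-1/2}$, while polynomial time requires contrast $L^{-o(1)}$, as if all monotone curves were allowed.

The proof rests on a multiscale construction, the *lens tree*. It gives a linear map from tensors of any fixed order to planar images. The map sends a planted clique to a single unbroken curve of uniform contrast, and it loses only a factor $L^\varepsilon$ in signal strength.

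We complement this with an unconditional result for random linear models. There (1) is the statistical limit up to logarithms, yet polynomials of degree nearly $d$ do no better than the test that ignores the prior. Finally, under the same conjecture, we show that many copies of an unknown fiber, hidden among blank images, do not help an efficient detector either.

## 2 Previous work

For line segments and other simple shapes, Arias-Castro, Donoho and Huo [2] showed that fast multiscale methods are near-optimal. Smooth filaments are detected by chaining local pieces [3], [4].

Arias-Castro, Candès, Helgason and Zeitouni [5] considered all directed paths from a known starting point. They showed that detection is possible at contrast $\mu\gg(\log L)^{-1/2}$ and impossible slightly below $1/\log L$. Chatterjee and Zeitouni [6] removed the need for a known starting point. Thus the positive limit of (1) for monotone curves can be beaten, but only by logarithmic factors. These lower bounds are statistical, and they do not apply to small sets of curves.

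Reductions from planted clique to statistical problems go back to Berthet and Rigollet [7] and Ma and Wu [8]. The hypergraph version was used by Zhang and Xia [9] and is discussed in [10]. Its partite form is due to Brennan and Bresler [11]. Two steps of our reduction are standard: converting bits to Gaussians [8], [12], and applying a linear map followed by completion of the noise [11]. The new step is the geometric map, which is built from an iterated Whitney decomposition.

Computational gaps have been studied for dense cycles and thick paths hidden in graphs [13], [14], and for hidden submatrices [15]. In the hard cases of those problems the support is a free choice of vertices or rows. Here it is a connected curve in a planar grid, where dynamic programming searches all monotone curves in linear time. We know of no earlier reduction that gives a gap for detecting one such curve.

Our unconditional bound uses the low-degree method [16], [17], which it approaches through the overlap of two independent signals, as in [18]. The overlap estimate adapts the unpredictable-path argument of [19] and [5].

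## 3 Edge detection with a shape prior

### 3.1 Problem setup

Throughout, $L$ tends to infinity through powers of two. We fix an integer $\alpha\ge1$ and a number $\omega<1$. The width $w$ is even, with $2\le w\le L^\omega$. The image has pixels $(x,y)$ with $0\le x<L$ and $-L\le y\le 3L$.

A function $f:[0,L]\to[0,2L]$ is *$\alpha$-smooth* if $f^{(\alpha-1)}$ is Lipschitz with constant $L^{1-\alpha}$ and $0\le f'\le1$. It defines a curve $\Gamma$ by $y_\Gamma(x)=\lfloor f(x)\rfloor$. The case $\alpha=1$ gives the monotone curves with east and north-east steps. The case $\alpha=2$ adds a curvature bound.

The cross section is a profile $p$ supported on $\{-w/2+1,\dots,w/2\}$. We allow two profiles:

- the *edge* profile equals $-1$ for $y\le0$ and $+1$ for $y>0$, like the difference filter of [1];
- the *fiber* profile equals $1$ on its support.

The template of $\Gamma$ is $S_\Gamma(x,y)=p(y-y_\Gamma(x))$, so $\|S_\Gamma\|^2=wL$. Given a feasible set $\mathcal F$ of curves, we test

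$$I=\xi\qquad\text{against}\qquad I=\mu S_\Gamma+\xi\quad\text{for some }\Gamma\in\mathcal F,$$

where the entries of $\xi$ are independent $N(0,\sigma^2)$. The *risk* of a test is its false alarm probability plus its largest miss probability. The test *succeeds* if its risk tends to zero.

A test may know $\mathcal F,w,\mu$ and $\sigma$. In statements about polynomial time, tests may be randomized, pixels are read to polynomially many bits, and the parameters are efficiently computable functions of $L$.

We will use the quantities

$$E=\frac{\mu^2wL}{\sigma^2},\qquad B=\Big(\frac Lw\Big)^{1/\alpha},\qquad \ell=\frac LB .$$

Here $E$ is the *energy* of the edge. Since $L^{1-\alpha}\ell^\alpha=w$, an $\alpha$-smooth curve stays within $w$ of its Taylor polynomial over a length $\ell$. The curve consists of $B$ such pieces.

### 3.2 Feasible sets of curves

**Linear shape models.** A model with $d$ modes is an affine space $V=\{f_0+\sum_{i\le d}a_i\phi_i\}$ of functions, as in active shape models [20]. The set $\mathcal F(V)$ consists of the curves defined by the $\alpha$-smooth members of $V$.

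**Compressible curves.** The chain code of a monotone curve is the binary word $(y_\Gamma(x+1)-y_\Gamma(x))_{0\le x<L}$. A *program with $z$ rules* is a list of $z$ words, each of which is a letter or the concatenation of two earlier words. It produces its last word. For $z\le L$, let $\mathcal G_z$ be the set of monotone curves with $0\le y_\Gamma(0)\le L$ whose chain code is produced by at most $z$ rules. The least number of rules equals the Lempel–Ziv complexity up to a logarithmic factor [21].

For both priors, a clean curve of low complexity is easy to recognize, by linear programming or by compression. Any difficulty must come from the noise.

### 3.3 Outline of the results

In the *partite hypergraphic planted clique* problem of order $r$, a set of $n$ vertices is divided into $\kappa$ known parts of equal size. Under the null hypothesis, each $r$-subset is a hyperedge independently with probability $1/2$. Under the alternative, one uniformly random vertex is chosen from each part, and all $r$-subsets of the chosen vertices are then made hyperedges.

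**Conjecture H** ([11, Conjecture 2.3], in a weakened form). *Fix $r\ge3$ and $\delta>0$. Along any sequence with $n\to\infty$ and $\kappa\le n^{1/2-\delta}$, no randomized polynomial-time test for this problem has both error probabilities tending to zero.*

This average-case conjecture is distinct from the worst-case hyperclique hypothesis, recently refuted in [22], which concerns the exact exponent for cliques of fixed size.

**Theorem 1.** *Assume Conjecture H. Fix $\varepsilon>0$ and either profile. There is an explicit model $V$, with at most $L^\varepsilon$ modes for large $L$, such that whenever*

$$E\le B/L^{\varepsilon},$$

*(a) no polynomial-time test succeeds on $\mathcal F(V)$;*

*(b) no polynomial-time algorithm recovers $y_\Gamma$ in three quarters of the columns with probability tending to one, uniformly over $\Gamma\in\mathcal F(V)$.*

*For $\alpha=1$, both conclusions also hold for $\mathcal G_z$ with any $z\ge L^\varepsilon$.*

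Section 4 shows that energy $O(d\ln L)$ suffices with unlimited time, and that energy of order $d$ is necessary for some models when $d\le B/\ln^3L$. It also shows that energy $O(B\ln L)$ suffices in polynomial time without any prior. So the exponent in Theorem 1 is sharp.

For fixed $w$ and $d=L^\zeta$ with $0<\zeta<1/\alpha$, the minimal detectable contrast $\mu/\sigma$ of the hardest models is therefore as follows, up to arbitrarily small powers of $L$.

| Curves | Unlimited time | Polynomial time, under Conjecture H |
|---|---|---|
| monotone | $L^{-(1-\zeta)/2}$ | $1$ |
| bounded curvature | $L^{-(1-\zeta)/2}$ | $L^{-1/4}$ |
| $\alpha$-smooth | $L^{-(1-\zeta)/2}$ | $L^{-(1-1/\alpha)/2}$ |

The last column does not depend on the number of modes.

## 4 Detection thresholds

### 4.1 Search with and without the prior

The two upper bounds are standard. We include them to make the comparison exact.

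**Proposition 2.**

*(a) Exhaustive search over $K$ curves succeeds if $E\ge8\ln(KL)$. In particular, it succeeds on $\mathcal F(V)$ if $E\ge32d\ln L$, and on $\mathcal G_z$ if $E\ge32z\ln L$.*

*(b) A polynomial-time test succeeds on the set of all $\alpha$-smooth curves if $E\ge C_\alpha B\ln L$.*

*Proof.* (a) Reject the null if some response $\langle I,S_\Gamma\rangle/(wL)$ exceeds the threshold (1) with $\delta=1/L$. A union bound gives false alarm probability at most $1/L$. The assumption says that $\mu\ge2T$, so the miss probability is also at most $1/L$.

A template in $\mathcal F(V)$ is determined by the $2L^2$ inequalities $f(x)\ge y$, with $0\le x<L$ and $1\le y\le2L$. These are half-spaces in $\mathbb R^d$, so $K\le(2L^2+1)^d$. Counting programs gives $|\mathcal G_z|\le(L+1)z(z^2+2)^z$. Both stated bounds follow for large $L$.

(b) On $[0,\ell]$, the function $f$ is within $w$ of its Taylor polynomial of degree $\alpha-1$. That polynomial is bounded by $3L$ there, so its coefficients in the variable $x/\ell$ are $O(L)$. Round them to multiples of $1/\alpha$. This gives a list of $O(L^\alpha)$ polynomials $P$, one of which satisfies $|y_\Gamma(x)-\lfloor P(x)\rfloor|\le2w$ in the first $\lfloor\ell\rfloor$ columns.

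For $|y|\le3w$, put $h(y)=y/w$ for the edge profile and $h(y)=1$ for the fiber profile. Put $h=0$ elsewhere. Then $\|h\|^2\le63w$, and $\langle h,p(\cdot-e)\rangle\ge w/4$ for every shift $|e|\le2w$.

For each $P$, correlate the first $\lfloor\ell\rfloor$ columns of the image with $h(y-\lfloor P(x)\rfloor)$. Each correlation has variance at most $63\sigma^2w\ell$. Under the alternative, one of them has mean at least $\mu w\ell/8$. The ratio of squared mean to variance is thus at least a constant times $E/B$, and the argument of (a) applies. $\square$

### 4.2 Lower bound for a random shape model

We next show, with no conjecture, that both thresholds are meaningful for a random model. We draw modes whose $\alpha$-th derivative is $1/f$ noise. For independent standard normal variables $\eta_0,\dots,\eta_{L-1}$, put

$$\psi(v)=\sum_{u=0}^{\lfloor v\rfloor}\frac{\eta_u}{\sqrt{\lfloor v\rfloor-u+1}},\qquad 
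\phi(x)=\frac{L^{1-\alpha}}{(\alpha-1)!}\int_0^x(x-v)^{\alpha-1}\psi(v)\,dv .$$

Let $V$ have $f_0(x)=x/2$, and let its modes be $d$ independent copies of $\phi$.

**Theorem 3.** *Let $d\to\infty$ and $E\le B/\ln^3L$. With probability $1-o(1)$ over $V$, there is a distribution on $\mathcal F(V)$ for which the following hold.*

*(a) If $E\le d/16$, every test has risk at least $1-o(1)$.*

*(b) Every polynomial $P$ in the pixels, of degree at most $d/(16\ln L)$, satisfies*

$$|\mathbb E_1P-\mathbb E_0P|\le o(1)\sqrt{\operatorname{Var}_0P}.$$

*Here $0$ and $1$ denote the null and the alternative, and $P$ may depend on $V$.*

Part (b) restricts only a class of tests. In the usual heuristic reading [16], [17], degree $D$ corresponds to running time about $e^D$. It thus suggests that exhaustive search is nearly optimal throughout the gap.

*Proof.* We use the Gaussian low-degree formula [16, Theorem 2.6]. Let $S,S'$ be independent templates from a given distribution. Then the supremum of $(\mathbb E_1P-\mathbb E_0P)^2/\operatorname{Var}_0P$ over polynomials of degree at most $D$ equals

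$$\sum_{j=1}^D\frac1{j!}\,\mathbb E\Big(\frac{\mu^2}{\sigma^2}\langle S,S'\rangle\Big)^j. \tag{2}$$

For $D=\infty$ this is the $\chi^2$ divergence between the hypotheses.

*The curves.* Put $\gamma=1/(10\ln L)$. For $a\in\{\pm1\}^d$, let

$$f_a(x)=\frac x2+\frac{\gamma}{\sqrt d}\sum_{i\le d}a_i\phi_i(x).$$

For fixed $a$, the function $f_a-x/2$ has the law of $\gamma\phi$. Since $\operatorname{Var}\psi(v)\le1+\ln L$, we have $\max|\psi|\le5\ln L$ with probability $1-o(1)$. On that event $|\gamma\phi^{(\alpha)}|\le L^{1-\alpha}/2$ and $|\gamma\phi'|\le1/2$, so $f_a$ is $\alpha$-smooth.

By Markov's inequality, with probability $1-o(1)$ over $V$, at least half of the vectors $a$ give an $\alpha$-smooth function. We use the uniform distribution on those vectors.

Let $Z(a,a')$ be the number of columns with $|f_a(x)-f_{a'}(x)|\le w$, and let $\lambda=E/L\le1$. The two templates have disjoint supports in all other columns. Hence (2) is at most $4\Delta_D$, where

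$$\Delta_D=\mathbb E_{a,a'}\sum_{j=1}^D\frac{(\lambda Z)^j}{j!}$$

and $a,a'$ are independent and uniform on the whole cube. We bound the mean of $\Delta_D$ over $V$.

*Distant pairs.* Suppose that $a$ and $a'$ differ in at least $d/4$ places. Then $f_a-f_{a'}$ has the law of $\gamma'\phi$ for some $\gamma'\ge\gamma$.

At an integer $x$, the value $\phi(x)$ depends only on the $\eta_u$ with $u<x$. The coefficient of $\eta_u$ is at least $L^{1-\alpha}(x-u)^{\alpha-1/2}/\alpha!$. Given $(\eta_u)_{u<x}$, the variable $\phi(x+h)$ is therefore Gaussian with standard deviation at least

$$c_\alpha L^{1-\alpha}h^\alpha=c_\alpha w(h/\ell)^\alpha .$$

So the conditional probability that column $x+h$ counts in $Z$ is at most

$$\pi(h)=\min\Big\{1,\frac{(\ell/h)^\alpha}{c_\alpha\gamma}\Big\},\qquad \pi(0)=1 .$$

We have $\Pi:=\sum_{h=0}^L\pi(h)=O(\ell\ln^2L)$. Write $e^{\lambda Z}$ as a product over columns, expand it, and condition from left to right. This gives

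$$\mathbb E_Ve^{\lambda Z}-1\le\sum_{j\ge1}\big((e^\lambda-1)\Pi\big)^j=O(1/\ln L),$$

because $\lambda\Pi=O(E\ln^2L/B)$.

*Close pairs.* By Hoeffding's inequality the remaining pairs have probability at most $e^{-d/8}$. For them we use $\lambda Z\le E$. Altogether,

$$\mathbb E_V\Delta_D\le O(1/\ln L)+e^{-d/8}\sum_{j=1}^D\frac{E^j}{j!}.$$

In case (a), take $D=\infty$; the sum is at most $e^{d/16}$. In case (b), the bound $E\le L$ shows that the sum is at most $eL^D\le e^{1+d/16}$. In both cases $\mathbb E_V\Delta_D\to0$, and Markov's inequality completes the proof. $\square$

## 5 The lens tree

We now build the curves for Theorem 1. The idea is to write the height of the curve as an $r$-digit number. Each digit is a hidden label from a short list, and different stretches of the curve use different combinations of labels.

The obstacle is continuity. To replace a leading label, the curve must return to a position that does not depend on it. Near that point the lower digits would overflow, and many label combinations would land on the same pixel. This could cost a large factor in signal strength at each of the $r$ levels. We prevent it by shrinking the finer structure in proportion to its distance from the return point.

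### 5.1 Construction

It suffices to prove Theorem 1 for $\varepsilon<(1-\omega)/\alpha$, in which case $B/L^\varepsilon\to\infty$. Fix an integer $r\ge12/\varepsilon$. From now on, implied constants may depend on $r$ and $\alpha$, and $L$ is large.

On $[0,1]$ let $g(u)=\min(u,1-u)$ if $\alpha=1$, and $g(u)=(u(1-u))^\alpha$ if $\alpha\ge2$. Extend $g$ by zero. Then $g^{(\alpha-1)}$ is Lipschitz. Let $A\ge1$ bound $|g'|$ and $|g^{(\alpha)}|$.

Choose powers of two $m,q,\theta$ with

$$L^{1/r}\le m<2L^{1/r},\qquad 2Arm\le q<4Arm,\qquad 8mq\ell\le\theta<16mq\ell ,$$

and put $k=8m\log_2L$.

A *lens* is a half-open interval whose length is a power of two. The root lens is $[0,L)$. It has level $1$ and index $1$. The children of a lens $J$ are defined as follows.

1. For each power of two $u$ with $\theta\le u\le|J|/4$, take the two subintervals of $J$ whose distance from the nearer endpoint lies between $u$ and $2u$.
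2. Cut each of them into $4m$ equal half-open intervals. These are the children of $J$.
3. Number the children from left to right. This number is a child's *index*, and it is at most $k$.

The columns of $J$ that lie in no child form its *margin*. A margin has at most $2\theta$ columns, and the margins partition the columns of the image.

A child has length at most $|J|/(16m)$, so there are at most $r$ levels. It has length at least $\theta/(4m)\ge2q$, so all lens endpoints are multiples of $2q$.

For a lens $J$ with left endpoint $x_J$, define the bump

$$g_J(x)=L^{1-\alpha}|J|^\alpha g\Big(\frac{x-x_J}{|J|}\Big).$$

If $x\in J$ is at distance $\tau$ from the nearer endpoint, then

$$L^{1-\alpha}(\tau/2)^\alpha\le g_J(x)\le L^{1-\alpha}\tau^\alpha. \tag{3}$$

Let $\phi_{j,i}$ be the sum of $g_J$ over all lenses of level $j$ and index $i$, whatever their parents. The model $V$ has $f_0(x)=x/2$ and the modes $\phi_{j,i}$. Their number is $rk\le L^\varepsilon$.

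For labels $c(j,i)\in\{0,\dots,m-1\}$, let

$$f_c(x)=\frac x2+\frac1q\sum_{j\le r}\sum_{i\le k}c(j,i)\,\phi_{j,i}(x),$$

and let $\Gamma_c$ be its curve.

### 5.2 Analysis

**Lemma 4.** *Every $\Gamma_c$ belongs to $\mathcal F(V)$. If $\alpha=1$, it also belongs to $\mathcal G_z$ for $z\ge L^\varepsilon$.*

*Proof.* A point lies in at most $r$ lenses. Also $|g_J'|\le A$ and $|g_J^{(\alpha)}|\le AL^{1-\alpha}$. By the choice of $q$, the first derivative of $f_c-x/2$ is bounded by $1/2$, and its $\alpha$-th derivative by $L^{1-\alpha}/2$. Since $f_c(0)=0$, the function $f_c$ is $\alpha$-smooth.

Now let $\alpha=1$. All slopes of $f_c$ lie in $\{0,1/q,\dots,1\}$, and $f_c$ is an integer at every multiple of $q$. A lens $J$ lies within one half of each of its ancestors. So on $J$, the term $x/2$ and the ancestors' bumps add up to an affine function, whose slope lies in the same set.

Call this slope, together with the level, length and label of $J$, the *type* of $J$. For fixed $c$, the labels of descendants depend only on their levels and indices. Hence the type determines the chain code over $J$. There are at most $rm(q+1)\log_2L$ types.

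The chain code over $J$ is the concatenation of a left margin word, at most $k$ words of children, and a right margin word. If there are no children, the two margin words correspond to the two halves of $J$. This takes at most $k+1$ rules per type.

A margin word codes a straight segment that starts at a lattice point and has one of $q+1$ slopes. It has period $q$, and its length is $q$ times a power of two. By repeated doubling, all margin words together take $O(q(q+\log L))$ rules.

The total is $O(m^3\log^2L)$, which is less than $L^\varepsilon$. $\square$

Let $x$ lie in the margin of a lens $J$ of level $j$. The lenses containing $x$ form a chain $J_1\supset\dots\supset J_j=J$. For $b\in\{0,\dots,m-1\}^j$, put

$$y_b(x)=\Big\lfloor\frac x2+\frac1q\sum_{h\le j}b_h\,g_{J_h}(x)\Big\rfloor .$$

This is the height of $\Gamma_c$ at $x$ when the chain has labels $b$. The next lemma says that the height determines all labels but the last.

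**Lemma 5.** *If $b$ and $b'$ differ in one of their first $j-1$ entries, then $|y_b(x)-y_{b'}(x)|\ge w$. Consequently each pixel of column $x$ lies in the support of $p(\cdot-y_b(x))$ for at most $m$ values of $b$.*

*Proof.* Let $\tau_h$ be the distance from $x$ to the nearer endpoint of $J_h$. If $J_{h+1}$ was created with parameter $u$, then $\tau_h\ge u\ge\theta$ and $\tau_{h+1}\le u/(8m)\le\tau_h/(8m)$.

Let $i<j$ be the first position at which $b$ and $b'$ differ. By (3), the two heights before rounding differ by at least

$$\frac{L^{1-\alpha}}q\Big[\Big(\frac{\tau_i}2\Big)^\alpha-m\sum_{h\ge1}\Big(\frac{\tau_i}{(8m)^h}\Big)^\alpha\Big]
\ \ge\ \frac{L^{1-\alpha}}{q}\Big(\frac{\tau_i}2\Big)^\alpha\Big(1-\frac{2m}{8m-1}\Big).$$

The last factor exceeds $1/2$, and $\tau_i/2\ge2q\ell$. So the difference is at least $L^{1-\alpha}\ell^\alpha=w$. Since $w$ is an integer, the bound survives rounding.

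Two profiles that share a pixel must therefore agree in $b_1,\dots,b_{j-1}$. This leaves $m$ choices. $\square$

## 6 From planted cliques to faint edges

Put $t=\lceil L^{\varepsilon/(4r)}\rceil$. Consider the clique problem of order $r$ with $\kappa=rk$ parts $W_{j,i}$, where $j\le r$ and $i\le k$. Each part has $tm$ vertices, so $n=\kappa tm$.

The numbers $n$ and $L$ are polynomially related, and $n$ is strictly increasing in $L$. Moreover $\kappa^2/n=8r\log_2L/t$ is polynomially small. These instances are thus covered by Conjecture H.

Within each part, give every label in $\{0,\dots,m-1\}$ to exactly $t$ vertices. A planted clique then determines labels $c(j,i)$, and hence a curve $\Gamma_c$.

Let $W_j=\bigcup_iW_{j,i}$. We work with real tensors indexed by $W_1\times\dots\times W_r$. Let $U$ be the indicator of the $k^r$ tuples that consist of clique vertices.

### 6.1 Mapping the signal

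**Lemma 6.** *There is a linear map $\Psi$ from tensors to images, computable in polynomial time and independent of the clique, such that*

$$\Psi U=S_{\Gamma_c}\qquad\text{and}\qquad\|\Psi\|^2=O(L^{\varepsilon/2}w\ell).$$

*For the fiber profile, its entries are nonnegative.*

*Proof.* Let $J$ be a lens of level $j$, and let $i_1,\dots,i_j$ be the indices along its chain from the root. For $b\in\{0,\dots,m-1\}^j$, let $Q(J,b)$ be the set of tuples $(v_1,\dots,v_r)$ in which, for each $h\le j$, the vertex $v_h$ lies in $W_{h,i_h}$ and has label $b_h$. For a tensor $X$, put

$$X(J,b)=k^{j-r}\sum_{v\in Q(J,b)}X_v .$$

For $x$ in the margin of $J$, define

$$(\Psi X)(x,y)=\sum_bX(J,b)\,p(y-y_b(x)).$$

Each $W_h$ contains $k$ clique vertices, one in each part. So $U(J,b)$ equals $1$ when $b=(c(1,i_1),\dots,c(j,i_j))$, and equals $0$ otherwise. This proves that $\Psi U=S_{\Gamma_c}$.

We have $|Q(J,b)|=t^j(ktm)^{r-j}$. By the Cauchy–Schwarz inequality and $m\le k$,

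$$X(J,b)^2\le t^j\Big(\frac{tm}k\Big)^{r-j}\sum_{v\in Q(J,b)}X_v^2\le t^r\sum_{v\in Q(J,b)}X_v^2 .$$

Distinct lenses of the same level have distinct index sequences. The sets $Q(J,b)$ of one level are therefore disjoint, and

$$\sum_{J,b}X(J,b)^2\le rt^r\|X\|^2 .$$

By Lemma 5, at most $m$ terms contribute to a pixel. For $x$ in the margin of $J$, this gives

$$\sum_y(\Psi X)(x,y)^2\le mw\sum_bX(J,b)^2 .$$

A margin has at most $2\theta$ columns, so $\|\Psi\|^2\le2\theta mw\,rt^r$. Finally, $\theta=O(m^2\ell)$, and both $m^3$ and $t^r$ are $O(L^{\varepsilon/4})$. $\square$

### 6.2 Mapping the noise

**Lemma 7.** *Let $E\le2B/L^\varepsilon$. There is a randomized polynomial-time map from hypergraphs to images with the following properties, up to $o(1)$ in total variation. It maps the null distribution to the law of $\xi$. Given any planted clique, it maps the alternative to the law of $\mu S_{\Gamma_c}+\xi$.*

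*Proof.* Let $s=1/\ln L$, and let $\nu$ be the standard normal density. Define

$$\chi(u)=\big(e^{su-s^2/2}-1\big)\,\mathbf 1\{|u-s/2|\le1/(2s)\}.$$

Then $|\chi|<1$. The interval in the indicator has the same probability under $N(0,1)$ and $N(s,1)$, so $\int\chi\nu=0$. Hence $(1\pm\chi)\nu$ are probability densities, and both can be sampled by rejection.

For each tuple $v$, independently draw $X_v$ from $(1+\chi)\nu$ if $v$ is a hyperedge, and from $(1-\chi)\nu$ otherwise. An unplanted entry is then exactly standard normal. A planted entry has a density that agrees with $N(s,1)$ on the interval. It is therefore within $2e^{-1/(32s^2)}$ of $N(s,1)$ in total variation.

There are only polynomially many entries. So $X$ has law $N(0,\mathrm{Id})$ under the null. Given the clique, it is within $o(1)$ of $N(sU,\mathrm{Id})$.

Put $\beta=\mu/(\sigma s)$. By Lemma 6,

$$\beta^2\|\Psi\|^2=\frac{E}{s^2wL}\,O(L^{\varepsilon/2}w\ell)=O\Big(\frac EB\,L^{\varepsilon/2}\ln^2L\Big)<1 .$$

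With an independent standard Gaussian image $G$, output

$$I=\sigma\Big(\beta\,\Psi X+(\mathrm{Id}-\beta^2\Psi\Psi^{\mathsf T})^{1/2}G\Big).$$

For Gaussian $X$ this image is Gaussian with covariance $\sigma^2\mathrm{Id}$. Its mean is $0$ under the null and $\sigma\beta s\,\Psi U=\mu S_{\Gamma_c}$ under the alternative.

All matrices have polynomial size. If the computation carries polynomially many more bits than the test reads, the rounded output changes with probability $o(1)$. $\square$

### 6.3 Proof of Theorem 1

(a) By Lemma 4, all curves $\Gamma_c$ are feasible. Compose a polynomial-time test with the map of Lemma 7. The result is a polynomial-time test for the clique, whose error probabilities sum to at most the risk plus $o(1)$. Under Conjecture H, the risk cannot tend to zero.

(b) Suppose that a recovery algorithm works at an energy $E\le B/L^\varepsilon$. Start from an image $I$ at energy $2B/L^\varepsilon$, and form $(I\pm\sigma G)/\sqrt2$. Given the curve, these are two independent images at energy $B/L^\varepsilon$.

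Reduce the first image to energy $E$ by scaling and adding noise, and run the algorithm on it. Correlate the second image with the template of the output curve, normalized to unit variance.

Under the null this statistic is standard normal. If the output is correct in three quarters of the columns, its template has inner product at least $wL/2$ with $S_\Gamma$. The statistic then has mean at least $\frac12\sqrt{B/L^\varepsilon}\to\infty$. This gives a successful polynomial-time test at energy $2B/L^\varepsilon$, which Lemma 7 excludes as in (a). $\square$

The partite form of the conjecture serves only to produce exactly one curve. If other bright structures may be present, the ordinary form suffices.

**Corollary 8.** *Take the fiber profile, and enlarge the alternative to all images $I_0+\xi$ with $I_0\ge\mu S_\Gamma$ pixelwise for some feasible $\Gamma$. Then Proposition 2 still holds. Theorem 1(a) holds under the ordinary hypergraphic planted clique conjecture [9], [10], that is, Conjecture H with the clique placed on a uniformly random vertex set.*

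*Proof.* The filters in Proposition 2 are nonnegative, so additional brightness only increases their responses.

For the lower bound, use the same $n$ and the same parts, with a uniform clique of size $\kappa\lceil\ln^2L\rceil$. This is still polynomially below $\sqrt n$. The clique meets every part, except with probability at most $\kappa e^{-\ln^2L}$. Its indicator tensor $U'$ then dominates that of a partite clique. Since $\Psi$ is nonnegative, the map of Lemma 7 produces the mean image $\mu\Psi U'\ge\mu S_{\Gamma_c}$ for some $c$. $\square$

## 7 Repeated fibers

In microscopy, information about shape often comes from repetition. The same object appears many times among regions that contain only noise, as in multi-target detection [23]. The lens tree applies here too, with no shape prior at all.

Let $\alpha=1$ and $1\le H\le L$. We observe $HL^2$ images with independent noise. Under the null, all are blank. Under the alternative, an unknown set of $H$ images contains the same unknown monotone curve, with $0\le y_\Gamma(0)\le L$ and energy $E$ in each.

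**Theorem 9.** *Exhaustive search succeeds if $E\ge C(L/H+\ln L)$, for an absolute constant $C$. Under Conjecture H, for every $\varepsilon>0$, no polynomial-time test succeeds if $E\le L^{1-\varepsilon}/w$.*

For fixed $w$ and $H=L$, contrast of order $\sqrt{\ln L/L}$ is thus enough statistically. Under the conjecture, polynomial time requires $L^{-o(1)}$, as it does for a single copy.

*Proof.* There are at most $(L+1)2^L(HL^2)^H$ alternatives, each of total energy $HE$. The argument of Proposition 2(a) gives the first claim.

For the second, use the clique problem of order $2r$, with $2r$ groups of $k$ parts, each of size $tm$. Since $k^r\ge L\ge H$, we can select $H$ distinct $r$-tuples of parts from the last $r$ groups.

Each tuple of vertices in one of these $H$ products of parts defines a slice of the hypergraph, indexed by $W_1\times\dots\times W_r$. Distinct slices use disjoint sets of hyperedges, and there are $H(tm)^r\le HL^2$ slices. Under the alternative, exactly $H$ of them are defined by clique vertices, and these all contain the same planted tensor $U$. The other slices contain no planted entry.

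Apply the map of Lemma 7 to each slice, and add blank images to reach $HL^2$. The total variation errors are superpolynomially small per entry, so they still sum to $o(1)$. A successful polynomial-time test would now contradict Conjecture H. $\square$

## 8 Conclusion

For the random linear models studied here, the number of feasible curves determines the statistical detection limit up to logarithms, as (1) predicts. Under Conjecture H, it does not determine what can be detected efficiently. For the hardest linear models, and for compressible monotone curves, the polynomial-time exponent depends only on smoothness and width.

These results do not say that every prior is useless. They say that a prior needs some structure beyond a small number of parameters before an efficient algorithm can be guaranteed to exploit it. Two questions remain open. One is whether the random models of Theorem 3 are hard for all polynomial-time tests. The other is whether Theorem 1 follows from the planted clique conjecture for ordinary graphs.
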